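# Approximate Elicitation of Semivariance via Nested Pseudo Means

Claude

*Autonomous unpublished manuscript*

**Abstract.** A model trained with a single loss often has to output several numbers in order to predict one statistic. Elicitation complexity counts these numbers, but the known bounds for moments and risk measures demand exact recovery. This paper determines the count for the downside semivariance when an error $\varepsilon$ is allowed. We ask for a bounded loss under which an excess risk of $\varepsilon^2/\kappa$ guarantees accuracy $\varepsilon$. For every $\kappa$ above an absolute constant, the optimal number of outputs is $\Theta(\log(2+\log(1/\varepsilon)/\log\kappa))$, which is $\Theta(\log\log(1/\varepsilon))$ for fixed $\kappa$. The lower bound covers convex losses and losses with identifiable or continuous minimizers. The upper bound is attained by a smooth, strongly convex loss and applies to every sufficiently smooth mean-centered statistic. We also show that reporting expected values requires polynomially many outputs, and we prove an approximate version of the recent lower bound for central moments.

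## 1. Introduction

Empirical risk minimization predicts whichever statistic minimizes the expected loss. Squared loss gives the mean and pinball loss gives a quantile. Other statistics must be computed from several outputs, called *reports*, as the variance is computed from two moments. The number of reports is the output dimension of the model. Finding the least such number was posed as an open problem by Frongillo, Kash, and Becker (2016).

The question is most delicate for statistics that become ordinary expectations once the mean is known. Central moments are of this kind, and so is the semivariance $\mathbb E[(\mathbb EY-Y)_+^2]$ of Markowitz (1959). Two estimating equations determine such a statistic, so arguments that count the constraints on a level set cannot force more than two reports. Nevertheless, Jia (2026) proved that the $n$th central moment needs $n$ reports.

That theorem concerns exact recovery, while a learner only needs finite accuracy. A small example shows what is at stake. Consider the loss
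$$(\lambda-y)^2+\eta\,\big(v-(\lambda-y)_+^2\big)^2,$$
in which $\lambda$ should be the mean and $v$ the semivariance. For a fair coin on $\{0,1\}$, minimizing over $v$ leaves $(\lambda-\frac12)^2+\frac14+\eta\lambda^4/4$. The second task pulls $\lambda$ away from the mean and biases $v$ by order $\eta$. A small $\eta$ removes the bias, but then an error $\varepsilon$ in $v$ costs only $\eta\varepsilon^2$. To our knowledge, it has been open whether this conflict is unavoidable and how many reports resolve it.

We make the question quantitative by requiring that an excess risk of $\varepsilon^2/\kappa$ imply an error of at most $\varepsilon$. For the semivariance, the answer is
$$\Theta\!\left(\log\Big(2+\frac{\log(1/\varepsilon)}{\log\kappa}\Big)\right)\ \text{reports}. \tag{1}$$
The paper makes three contributions. *First*, we prove the lower bound by showing that each curved direction of the Bayes risk forces another, whose curvature is only polynomially smaller. No differentiability is assumed. *Second*, we build a strongly convex loss in which every five additional reports square the bound on the bias (Algorithm 1). *Finally*, we combine the two bounds, compare them with reporting expected values, and treat central moments.

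> **Algorithm 1: Outline of the construction**
> 1. Fix $m$ nested grids on $[0,1]$, each mesh roughly the square of the previous one.
> 2. Give each grid its own pseudo mean and four reports. These record how the first-order expansion of the statistic changes on passing to that grid.
> 3. Add one report for the mean, and minimize the total loss (Equation 9).
> 4. Sum the recorded changes along the cells that contain the reported mean (Equation 10).

## 2. Related Work

Three lines of research bear on our problem.

### 2.1 Elicitation Complexity

The notion is due to Lambert, Pennock, and Shoham (2008). Frongillo and Kash (2021) developed it for classes ranging from strongly convex losses to identifiable properties, and gave tight bounds for Bayes risks. The semivariance is not a Bayes risk, because it is not concave in the distribution. Ramaswamy and Agarwal (2016) and Finocchiaro, Frongillo, and Waggoner (2021) obtained lower bounds for convex losses from flats inside level sets. Lemma 2 uses their observation that such flats exist.

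Fissler and Ziegel (2016) asked whether a statistic that is elicitable given an auxiliary one is always jointly elicitable with it. The closest work to ours is Jia (2026), who showed that central moments have an unbounded gap between identification and elicitation. That proof uses a Vandermonde argument for the gradients over an interval of means. Our notion of width is a quantitative counterpart of this spanning property.

### 2.2 Calibration and Approximation

Calibration functions convert excess risk into target error (Bartlett, Jordan, & McAuliffe, 2006; Steinwart, 2007). Our accuracy requirement bounds such a function at one point. Osokin, Bach, and Lacoste-Julien (2017) stressed that its constants matter, and Struminsky, Lacoste-Julien, and Osokin (2018) studied it for inconsistent surrogates. Finocchiaro, Ganson, and Khurana (2026) studied a smoothed elicitation complexity. These last three works concern discrete targets.

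### 2.3 Pseudo Means

Xia (2016) replaced the mean inside a variance by a free parameter, the pseudo mean, to optimize Markov decision processes. Ma, Ma, Xia, and Zhao (2022) did the same for the semivariance and bounded the remainder of its first-order expansion by the squared shift of the mean. We use that bound in Section 5.

## 3. Preliminaries

Outcomes lie in $[0,1]$. Let $\mathcal P$ be a convex class of distributions that contains all finitely supported ones. Write $\langle f,p\rangle=\int f\,dp$, let $\mu(p)$ be the mean of $p$, and let $\mathrm{Ber}(a)$ be the distribution on $\{0,1\}$ with mean $a$. A *mean-centered statistic* has the form
$$\Gamma(p)=\langle\varphi_{\mu(p)},p\rangle,$$
where the $\varphi_\lambda$, $\lambda\in[0,1]$, are measurable and $|\varphi_\lambda|\le1$. The choice $\varphi_\lambda(y)=(\lambda-y)_+^s$ gives the *lower partial moment* of order $s$. The semivariance is the case $s=2$.

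A *loss with $k$ reports* is a function $L:\mathcal R\times[0,1]\to[0,1]$ with $\mathcal R\subseteq\mathbb R^k$. We assume that $L(r,p)=\langle L(r,\cdot),p\rangle$ attains its minimum over $r$ for every $p$. Define
$$G(p)=-\min_rL(r,p),\qquad \mathrm{Reg}(r,p)=L(r,p)+G(p).$$
The function $G$ is convex and 1-Lipschitz in total variation distance.

Some regularity is needed, since otherwise one real number can encode a whole distribution (Frongillo & Kash, 2021).

**Definition 1.** A loss is *regular* if at least one of the following holds.

- *Identifiable:* the minimizer $r^*(p)$ is unique, and there is $V:\mathcal R\times[0,1]\to\mathbb R^k$ such that $r^*(p)=r\iff\langle V(r,\cdot),p\rangle=0$ for all $p$ and all $r$ in the range of $r^*$.
- *Continuous:* the minimizer is unique and depends continuously on $p$ among distributions supported on any given finite set.
- *Convex:* $\mathcal R$ is convex, and each $L(\cdot,y)$ extends to a finite convex function on an open convex set containing $\mathcal R$.

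**Definition 2.** A loss is *$(\varepsilon,\kappa)$-accurate* for $\Gamma$ if there is a link $\psi:\mathcal R\to\mathbb R$ such that, for all $r$ and $p$,
$$\mathrm{Reg}(r,p)\le\varepsilon^2/\kappa\quad\Longrightarrow\quad|\psi(r)-\Gamma(p)|\le\varepsilon.$$
Let $\mathrm{elic}_{\varepsilon,\kappa}(\Gamma)$ be the least $k\ge1$ for which a regular, $(\varepsilon,\kappa)$-accurate loss with $k$ reports exists.

The loss and the link may depend on $\varepsilon$ and $\kappa$. Squared loss is $(\varepsilon,1)$-accurate for the mean, so a constant $\kappa$ asks for the same quality of guarantee as least squares.

We use two classical facts.

**Fact 1** (Borsuk–Ulam; see Matoušek, 2003). A continuous map from the sphere $S^k$ to $\mathbb R^k$ takes equal values at some pair of antipodal points.

**Fact 2** (Rockafellar, 1970, Theorems 23.8 and 27.4). Suppose $r^*$ minimizes, over a convex set $\mathcal R$, a finite positive combination $\sum_yp_yf_y$ of convex functions that are finite on a neighborhood of $\mathcal R$. Then there are $V_y\in\partial f_y(r^*)$ with $\sum_yp_yV_y\cdot(r-r^*)\ge0$ for all $r\in\mathcal R$.

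## 4. Curvature Analysis

In this section we prove the lower bound. Accuracy makes $G$ curved, while regularity limits the number of directions in which it can be curved at once.

### 4.1 Jensen Gaps and Wells

Define the Jensen gap
$$J(p,q)=\tfrac12G(p)+\tfrac12G(q)-G\big(\tfrac{p+q}2\big).$$
If $r$ is optimal for $(p+q)/2$, then
$$\mathrm{Reg}(r,p)+\mathrm{Reg}(r,q)=2J(p,q). \tag{2}$$

**Lemma 1.** *If $L$ is $(\varepsilon,\kappa)$-accurate and $\mu(p)=\mu(q)$, then*
$$|\Gamma(p)-\Gamma(q)|\le2\varepsilon+\sqrt{8\kappa J(p,q)}.$$

*Proof.* By Equation 2, any two distributions whose values of $\Gamma$ differ by more than $2\varepsilon$ satisfy $2J>\varepsilon^2/\kappa$.

Suppose $\Delta=|\Gamma(p)-\Gamma(q)|>2\varepsilon$, and put $K=\lceil\Delta/(2\varepsilon)\rceil-1\ge1$. Let $p_{-K},\dots,p_K$ be equally spaced from $p$ to $q$. The mean is constant on this segment, so $\Gamma$ is affine on it, and $|\Gamma(p_{i+1})-\Gamma(p_{i-1})|=\Delta/K>2\varepsilon$. Hence
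$$J(p,q)=\sum_{|i|<K}(K-|i|)\,J(p_{i-1},p_{i+1})\ge\frac{K^2\varepsilon^2}{2\kappa}.$$
The claim follows from $\Delta\le2\varepsilon(K+1)$. ∎

For the semivariance, take $p=\mathrm{Ber}(\frac12)$ and let $q$ be the point mass at $\frac12$. The lemma gives $\frac18\le2\varepsilon+\sqrt{8\kappa}$. Thus a constant $\kappa$ is the best possible as $\varepsilon\to0$, whatever the number of reports.

Next we measure curvature in several directions at once. Let $Q_j=[-1,1]^j$.

**Definition 3.** A *well* of dimension $j$ and depth $d\in(0,1]$ consists of an affine map $x\mapsto p_x$ from $Q_j$ to the finitely supported distributions and a vector $\xi\in\mathbb R^j$ such that
$$\min_{x\in\partial Q_j}\{G(p_x)-\xi\cdot x\}\ \ge\ \min_{x\in Q_j}\{G(p_x)-\xi\cdot x\}+d.$$
The well is *level* if all $p_x$ have the same mean. Since $\partial Q_0$ is empty, a point mass is a level well of dimension 0 and depth 1.

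**Lemma 2.** *A regular loss with $k$ reports has no well of dimension $j>k$.*

*Proof.* In such a well, the minimizers of $G(p_x)-\xi\cdot x$ form a compact convex set in the interior of $Q_j$. Let $x^*$ be an extreme point of this set. We find a small $u\ne0$ such that $p_{x^*+u}$ and $p_{x^*-u}$ share an optimal report.

In the continuous case, apply Fact 1 to a small $k$-sphere centered at $x^*$.

In the other two cases, let $r^*$ be optimal for $p_{x^*}$. Let $V$ be the identification function at $r^*$, or the family of subgradients from Fact 2. Since $x^*$ is interior, every $p_x$ is supported within the support of $p_{x^*}$. The report $r^*$ is therefore optimal for $p_x$ whenever $\langle V,p_x\rangle=\langle V,p_{x^*}\rangle$. These are $k<j$ linear conditions on $x-x^*$, so $u$ exists.

The shared report is optimal on the whole segment from $x^*-u$ to $x^*+u$. Hence $G(p_x)-\xi\cdot x$ is affine there. It is minimal at the midpoint and so is constant, which contradicts the extremality of $x^*$. ∎

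### 4.2 Adding a Dimension

New directions come from the way $\varphi_\lambda$ changes with $\lambda$.

**Definition 4.** The family $\varphi$ has *$(j,\ell)$-width at least $\omega$* if every interval in $[0,1]$ of length $\ell$ contains points $\lambda_0,\dots,\lambda_j$ with the following property. For each $\alpha\in\mathbb R^{j+1}$ with $\|\alpha\|_1=1$, there are finitely supported distributions $q_+,q_-$ with equal means such that
$$\Big\langle\sum_i\alpha_i\varphi_{\lambda_i},\,q_+-q_-\Big\rangle\ge\omega.$$

**Lemma 3.** *Let $L$ be $(\varepsilon,\kappa)$-accurate with $\kappa\ge1$, and suppose it has a level well of dimension $j$ and depth $d$. Put $\theta=d/8$, suppose $\varphi$ has $(j,\theta/2)$-width at least $\omega\in(0,1]$, and let*
$$d'=\frac{\theta^4\omega^2}{2^{15}(j+1)^2\kappa}.$$
*If $\varepsilon\le d'$, then $L$ has a level well of dimension $j+1$ and depth $d'$.*

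*Proof.* Let $(p_x,\xi_0)$ be the given well, with mean $\mu_0$. Put $I=(1-\theta)\mu_0+\theta[\frac14,\frac34]$, and take $\lambda_0,\dots,\lambda_j\in I$ from Definition 4.

Let $b(\lambda)\in\mathbb R^j$ be the gradient of $x\mapsto(1-\theta)\langle\varphi_\lambda,p_x\rangle$. This affine function is bounded by 1 in absolute value on $Q_j$, so $\|b(\lambda)\|_1\le1$. Since $j+1$ vectors in $\mathbb R^j$ are dependent, there is $\alpha$ with
$$\|\alpha\|_1=1,\qquad\sum_i\alpha_ib(\lambda_i)=0. \tag{3}$$
Take $q_\pm$ from Definition 4 for this $\alpha$. For $\lambda\in I$, $x\in Q_j$ and $z\in[-1,1]$, define
$$P(\lambda,x,z)=(1-\theta)p_x+\frac\theta4\cdot\frac{(1+z)q_++(1-z)q_-}{2}+\frac{3\theta}4\,\mathrm{Ber}(a(\lambda)).$$
Here $a(\lambda)$ is the affine function that makes the mean equal to $\lambda$. It lies in $[0,1]$ by the choice of $I$. Changing $\lambda$ to $\lambda'$ moves $P$ by $|\lambda-\lambda'|$ in total variation.

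Up to a term that depends only on $\lambda$, we have $\Gamma(P(\lambda,x,z))=b(\lambda)\cdot x+e(\lambda)z$, where
$$e(\lambda)=\frac\theta8\langle\varphi_\lambda,q_+-q_-\rangle,\qquad\sum_i\alpha_ie(\lambda_i)\ge\frac{\theta\omega}8. \tag{4}$$

On $\Xi=\{\xi:\|\xi-\xi_0\|_1\le\theta\}$, consider the partial Legendre transform
$$g(\lambda,\xi,z)=\min_{x\in Q_j}\{G(P(\lambda,x,z))-\xi\cdot x\}.$$
It is Lipschitz in all its arguments, 1-Lipschitz in $\lambda$, and jointly convex in $(\lambda,z)$. Define the midpoint value and the slope of its chord in $z$,
$$M(\lambda,\xi)=\frac{g(\lambda,\xi,1)+g(\lambda,\xi,-1)}2,\qquad S(\lambda,\xi)=\frac{g(\lambda,\xi,1)-g(\lambda,\xi,-1)}2,$$
and let
$$\sigma=\max_{I\times\Xi}\{M(\lambda,\xi)-g(\lambda,\xi,0)\}\in[0,1].$$

*Step 1: if $\sigma>0$, there is a level well of dimension $j+1$ and depth $\min\{\sigma,d/2\}$.* Fix $(\lambda,\xi)$ attaining $\sigma$, and consider
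$$F(x,z)=G(P(\lambda,x,z))-\xi\cdot x-S(\lambda,\xi)z\qquad\text{on }Q_{j+1}.$$
On the faces $z=\pm1$, its minimum is $M(\lambda,\xi)=g(\lambda,\xi,0)+\sigma\ge\min F+\sigma$.

For each fixed $z$, the function $G(P(\lambda,x,z))-\xi\cdot x$ is within $2\theta$ of $G(p_x)-\xi_0\cdot x$. Hence $F\ge\min F+d-4\theta=\min F+d/2$ on $\partial Q_j\times[-1,1]$. This proves Step 1. As $d'\le d/2$, it remains to show that $\sigma\ge d'$.

*Step 2: the slope hardly depends on the mean.* We claim that
$$|S(\lambda,\xi)-S(\lambda',\xi)|\le5\sqrt\sigma\qquad\text{for }\lambda,\lambda'\in I,\ \xi\in\Xi. \tag{5}$$
Suppress $\xi$, and let $\bar\lambda=(\lambda+\lambda')/2$. Joint convexity gives
$$2M(\bar\lambda)-2\sigma\le2g(\bar\lambda,0)\le g(\lambda,\pm1)+g(\lambda',\mp1)=M(\lambda)+M(\lambda')\pm\big(S(\lambda)-S(\lambda')\big).$$
Thus $|S(\lambda)-S(\lambda')|\le M(\lambda)+M(\lambda')-2M(\bar\lambda)+2\sigma$.

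Apply this inequality to each of $K$ equal pieces of the interval between $\lambda$ and $\lambda'$. The function $M$ is convex and 1-Lipschitz, so its increments over the $2K$ half-pieces are nondecreasing and at most $1/(2K)$ in absolute value. The $K$ second differences therefore sum to at most $1/K$. We obtain
$$|S(\lambda)-S(\lambda')|\le1/K+2K\sigma.$$
Take $K=\lceil\sigma^{-1/2}\rceil$, or let $K\to\infty$ if $\sigma=0$.

*Step 3: the slope changes at rate about $e(\lambda)$ along $b(\lambda)$.* Fix $\lambda$, and write $b=b(\lambda)$ and $e=e(\lambda)$. Consider a segment $t\mapsto\xi+tb$ in $\Xi$, and let $x_\pm$ attain $g(\lambda,\xi+tb,\pm1)$. For almost every $t$ both of these functions of $t$ are differentiable, with derivatives $-b\cdot x_\pm$. So
$$\frac{d}{dt}S(\lambda,\xi+tb)=-\tfrac12\,b\cdot(x_+-x_-).$$
The point $(x_++x_-)/2$ is a candidate in the minimum that defines $g(\lambda,\xi+tb,0)$. Hence
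$$J\big(P(\lambda,x_+,1),P(\lambda,x_-,-1)\big)\le M(\lambda,\xi+tb)-g(\lambda,\xi+tb,0)\le\sigma.$$
These two distributions have the same mean, so Lemma 1 gives $|b\cdot(x_+-x_-)+2e|\le2\varepsilon+\sqrt{8\kappa\sigma}$. Integrating,
$$|S(\lambda,\xi+tb)-S(\lambda,\xi)-te|\le|t|\big(\varepsilon+\sqrt{2\kappa\sigma}\big). \tag{6}$$

*Step 4: a closed loop.* Set $\xi_{i+1}=\xi_i+\theta\alpha_ib(\lambda_i)$ for $i=0,\dots,j$. All these points lie in $\Xi$, and $\xi_{j+1}=\xi_0$ by Equation 3. Therefore
$$0=\sum_{i=0}^j\big(S(\lambda_0,\xi_{i+1})-S(\lambda_0,\xi_i)\big).$$
In the $i$th term, replace $\lambda_0$ by $\lambda_i$ using Equation 5, and then apply Equation 6. With Equation 4 this yields
$$\frac{\theta^2\omega}8\le\theta\big(\varepsilon+\sqrt{2\kappa\sigma}\big)+10(j+1)\sqrt\sigma.$$
Since $\varepsilon\le d'\le\theta\omega/16$, we get $\theta^2\omega/16\le11(j+1)\sqrt{\kappa\sigma}$. Finally, $176^2\le2^{15}$ gives $\sigma\ge d'$. ∎

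The proof rests on a mismatch around the loop. Accuracy makes the slope drift by a definite amount, yet the slope must return to its starting value. Only curvature in the new direction can absorb the difference.

### 4.3 Lower Bound

**Theorem 1.** *Let $\Gamma$ be the lower partial moment of integer order $s\ge2$. There is a constant $C_s$ such that every regular, $(\varepsilon,\kappa)$-accurate loss with $k$ reports and $\kappa\ge1$ satisfies*
$$\varepsilon\ge(C_s\kappa)^{-(2s+4)^{k+1}}.$$

*Proof.* We first bound the width. Cut an interval of length $\ell$ into $j+2$ pieces of length $h$, and let $\lambda_0,\dots,\lambda_j$ be the cut points. Put $f=\sum_i\alpha_i\varphi_{\lambda_i}$.

The derivative $f^{(s)}$ is constant on each piece and jumps by $s!\,|\alpha_i|$ in absolute value at $\lambda_i$. Some $|\alpha_i|$ is at least $1/(j+1)$, so $|f^{(s)}|\ge s!/(2j+2)$ on some piece. On that piece, the $s$th difference of $f$ with step $h/s$ equals $f^{(s)}\cdot(h/s)^s$. It is also a combination of second differences whose coefficients have absolute sum $2^{s-2}$.

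Each second difference equals $2\langle f,q-q'\rangle$, where $q$ is uniform on two points and $q'$ is the point mass at their midpoint. Swapping $q$ and $q'$ if necessary, we see that the $(j,\ell)$-width is at least a positive constant, depending on $s$, times $\ell^s/(j+2)^{s+1}$.

Let $A=2s+4$. For a sufficiently small $c_s\in(0,1)$, define
$$d_0=1,\qquad d_{j+1}=\frac{c_s\,d_j^A}{(j+2)^A\kappa}.$$
This sequence decreases. If $\varepsilon\le d_{k+1}$, then $k+1$ applications of Lemma 3 produce a well of dimension $k+1$, contrary to Lemma 2. Hence $\varepsilon>d_{k+1}$, and
$$\log\frac1{d_{k+1}}=\sum_{j=0}^kA^{k-j}\Big(\log\frac\kappa{c_s}+A\log(j+2)\Big)\le A^{k+1}\log(C_s\kappa).\qquad∎$$

## 5. Loss Construction

In this section we assume that $\varphi_\lambda(y)$ has a derivative $\varphi'_\lambda(y)$ in $\lambda$ with
$$|\varphi'_\lambda|\le2,\qquad|\varphi'_\lambda-\varphi'_a|\le2|\lambda-a|. \tag{7}$$
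This implies
$$|\varphi_\lambda-\varphi_a-(\lambda-a)\varphi'_a|\le(\lambda-a)^2. \tag{8}$$
The semivariance satisfies Equation 7, and in that case Equation 8 is the remainder bound of Ma et al. (2022).

### 5.1 Nested Pseudo Means

Fix integers $m,N\ge1$ and let $h_i=4^{-i}N^{1-2^i}$. Then $h_0=1$, each ratio $h_{i-1}/h_i$ is an integer that is at least 4, and
$$h_{i-1}^2/h_i=16N\,4^{-i}.$$
Level $i$ partitions $[0,1]$ into half-open cells of length $h_i$, with the last cell closed. Let $a_i(\lambda)$ be the left endpoint of the cell containing $\lambda$. Put $T_0=0$ and, for $i\ge1$,
$$T_i(\lambda,y)=\varphi_a(y)+(\lambda-a)\varphi'_a(y),\qquad a=a_i(\lambda).$$

Consider a cell of level $i\ge2$ with left endpoint $a$, and let $a'$ be the left endpoint of its parent cell. Define
$$f_{i,a}=\frac1{2h_{i-1}^2}\Big(\varphi_a-\varphi_{a'}-(a-a')\varphi'_{a'},\ \ h_i(\varphi'_a-\varphi'_{a'})\Big).$$
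For $i=1$, put $f_{1,a}=\frac12(\varphi_a,h_1\varphi'_a)$. By Equations 7 and 8, both entries of $f_{i,a}$ are at most $\frac12$ in absolute value. With $a=a_i(\lambda)$,
$$T_i(\lambda,y)-T_{i-1}(\lambda,y)=2h_{i-1}^2\,f_{i,a}(y)\cdot\Big(1,\frac{\lambda-a}{h_i}\Big).$$

At each level, only the cells near the mean matter, so distant cells can share reports. Fix a $C^2$ function $\chi:\mathbb R\to[0,1]$ that equals 1 on $[-\frac14,\frac54]$ and vanishes outside $(-\frac12,\frac32)$. Let $D\ge1$ bound $|\chi'|$ and $|\chi''|$. Let $E_{i,a}$ embed $\mathbb R^2$ as the first or last two coordinates of $\mathbb R^4$, according to the parity of $a/h_i$. Define
$$\Phi_i(u,y)=\sum_a\chi\Big(\frac{u-a}{h_i}\Big)E_{i,a}f_{i,a}(y).$$
Windows of equal parity do not overlap. Hence, in Euclidean norm,
$$\|\Phi_i\|\le1,\qquad\|\partial_u\Phi_i\|\le D/h_i,\qquad\|\partial_u^2\Phi_i\|\le D/h_i^2.$$

Let $\gamma=1/(8D)$. Level $i$ has a pseudo mean $u_i\in[-1,2]$ and a vector $w_i\in\mathbb R^4$ with $\|w_i\|\le2\gamma h_i$. One more report $\lambda\in[0,1]$ serves as the mean. For $r=(\lambda,u_1,w_1,\dots,u_m,w_m)$, the loss is
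$$\begin{aligned}L_i(u,w,y)&=(u-y)^2+\|w\|^2-2\gamma h_i\,w\cdot\Phi_i(u,y),\\ L(r,y)&=\frac14\Big(1+(\lambda-y)^2+\sum_{i=1}^m4^{-i}L_i(u_i,w_i,y)\Big).\end{aligned}\tag{9}$$
Since $-1\le L_i\le5$, the loss takes values in $[0,1]$.

For the link, let $\hat f_i$ be the projection of $E_{i,a_i(\lambda)}^\top w_i/(\gamma h_i)$ onto the unit disc, and set
$$\psi(r)=\sum_{i=1}^m2h_{i-1}^2\,\hat f_i\cdot\Big(1,\frac{\lambda-a_i(\lambda)}{h_i}\Big). \tag{10}$$

### 5.2 Accuracy Guarantee

**Theorem 2.** *Assume Equation 7. The loss in Equation 9 has $5m+1$ reports and meets all three conditions of Definition 1. After a diagonal rescaling of the reports, its Hessian lies between $\frac38\mathrm{Id}$ and $\frac58\mathrm{Id}$ for every outcome. With the absolute constant $C_0=1100D$, for all $r$ and $p$,*
$$|\psi(r)-\Gamma(p)|\le\tfrac12N^{-2(2^m-1)}+C_0N\sqrt{\mathrm{Reg}(r,p)}.$$

*Proof.* The Hessian of $L_i$ is $2\,\mathrm{Id}$ plus a perturbation. The $uu$ entry of the perturbation is at most $4\gamma^2D\le\frac1{16}$ in absolute value, its $uw$ block has norm at most $2\gamma D=\frac14$, and its $ww$ block is zero. The Hessian therefore lies between $\frac32\mathrm{Id}$ and $\frac52\mathrm{Id}$ on a neighborhood of the domain. Multiplying the reports of level $i$ by $2^{-i}$ gives the stated bounds for $L$.

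Fix $p$ with mean $\mu$. The optimal $\lambda$ is $\mu$, and minimizing over $w_i$ gives
$$w_i^*=\gamma h_i\langle\Phi_i(u_i^*,\cdot),p\rangle.$$
At the optimum, the derivative of the expected $L_i$ in $u$ differs from $2(u_i^*-\mu)$ by at most $2\gamma^2Dh_i\le h_i/32$. Moving $u_i^*$ toward $\mu$ is feasible, so
$$|u_i^*-\mu|\le h_i/64. \tag{11}$$
In particular $(u_i^*,w_i^*)$ is interior, and the full expected gradient vanishes at the optimum. Thus $\nabla_rL$ is an identification function. Strong convexity makes the minimizer continuous.

Now take any $r$ and put $\rho=\sqrt{\mathrm{Reg}(r,p)}$. By strong convexity,
$$\rho^2\ge\tfrac14(\lambda-\mu)^2+\tfrac3{16}\sum_i4^{-i}\|w_i-w_i^*\|^2.$$
So $|\lambda-\mu|\le2\rho$ and $\|w_i-w_i^*\|\le3\cdot2^i\rho$. With $a=a_i(\lambda)$, we claim that
$$\|\hat f_i-\langle f_{i,a},p\rangle\|\le24D\,2^i\rho/h_i. \tag{12}$$
There are two cases.

- If $|\lambda-\mu|\le h_i/8$, Equation 11 puts $(u_i^*-a)/h_i$ in $[-\frac14,\frac54]$. Then $E_{i,a}^\top w_i^*=\gamma h_i\langle f_{i,a},p\rangle$. The claim follows because projection does not increase the distance to a point of the disc.
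- If $|\lambda-\mu|>h_i/8$, the left side is at most $2\le16|\lambda-\mu|/h_i\le32\rho/h_i$.

Summing Equation 12 over the levels gives
$$|\psi(r)-\langle T_m(\lambda,\cdot),p\rangle|\le48\sqrt2\,D\rho\sum_i2^i\frac{h_{i-1}^2}{h_i}\le1088\,DN\rho.$$
By Equations 7 and 8,
$$|\langle T_m(\lambda,\cdot),p\rangle-\Gamma(p)|\le h_m^2+2|\lambda-\mu|\le h_m^2+4\rho.$$
Since $h_m^2=16^{-m}N^{-2(2^m-1)}$, the theorem follows. ∎

Each pseudo mean is biased, just as in the example of Section 1. Here the bias is harmless, because a pseudo mean only has to select the right window.

**Remark 1.** The guarantee transfers to regression. Apply Theorem 2 to the law of $Y$ given $X$ and use Minkowski's inequality. A predictor whose risk exceeds the Bayes risk by $\mathcal E$ then estimates the conditional statistic with $L^2$ error at most $\frac12N^{-2(2^m-1)}+C_0N\sqrt{\mathcal E}$. At most two windows per level are active, so the loss and the link need only $O(m)$ evaluations of $\varphi$ and $\varphi'$.

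## 6. Applications

We now use the two bounds to answer three questions:

- How many reports does the semivariance need?
- Could reports that are expected values do as well?
- Does the barrier for central moments survive approximation?

### 6.1 Semivariance and Lower Partial Moments

**Theorem 3.** *Let $\Gamma$ be the lower partial moment of integer order $s\ge2$. There is $\kappa_s$ such that, for all $\kappa\ge\kappa_s$ and $\varepsilon\in(0,1)$,*
$$\mathrm{elic}_{\varepsilon,\kappa}(\Gamma)=\Theta\!\left(\log\Big(2+\frac{\log(1/\varepsilon)}{\log\kappa}\Big)\right),$$
*with constants that depend only on $s$.*

*Proof.* Let $\tau=\log(1/\varepsilon)/\log\kappa$. For $\kappa\ge C_s$, Theorem 1 gives $\tau\le2(2s+4)^{k+1}$. Together with $k\ge1$, this is the lower bound.

For the upper bound, $(2/s^2)\varphi$ satisfies Equation 7. Apply Theorem 2 to it with $N=\lfloor\sqrt\kappa/(s^2C_0)\rfloor$, and multiply the link by $s^2/2$. For large $\kappa_s$ we have $N^2\ge\max\{\sqrt\kappa,s^2\}$. A regret of at most $\varepsilon^2/\kappa$ then gives an error of at most
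$$\tfrac14\kappa^{-(2^m-2)/2}+\tfrac\varepsilon2.$$
This is at most $\varepsilon$ for $m=\lceil\log_2(2+2\tau)\rceil$. ∎

The case $s=2$ is Equation 1. A bounded number of reports suffices exactly when $\kappa$ grows at least as fast as some positive power of $1/\varepsilon$.

### 6.2 Expected-Value Reports

The standard route to indirect elicitation is to report the expectations of fixed features. For the semivariance, this needs $\Omega(\varepsilon^{-1/3})$ reports for every $\kappa$.

**Theorem 4.** *Let $\Gamma$ be the semivariance and $f:[0,1]\to\mathbb R^k$. If $|\psi(\langle f,p\rangle)-\Gamma(p)|\le\varepsilon$ for all finitely supported $p$, then $\varepsilon\ge1/(256(k+4)^3)$.*

*Proof.* Cut $[\frac14,\frac34]$ into $k+4$ pieces of length $h$. On the $k+3$ cut points there is a signed measure $\nu$ with $\|\nu\|_1=1$ that annihilates $1$, $y$ and $f$. Write $\nu=(q_+-q_-)/2$ with distributions $q_\pm$.

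The second derivative of $\lambda\mapsto\langle\varphi_\lambda,\nu\rangle$ is constant on each piece and jumps by $2\nu(\{y\})$ at a cut point $y$. On some piece it is therefore at least $1/(k+3)$ in absolute value. At an endpoint or the midpoint $\lambda$ of that piece,
$$|\langle\varphi_\lambda,\nu\rangle|\ge\frac{h^2}{16(k+3)}.$$
Choose $a$ so that $p_\pm=\frac14q_\pm+\frac34\mathrm{Ber}(a)$ have mean $\lambda$. They give the same reports, so $2\varepsilon\ge|\Gamma(p_+)-\Gamma(p_-)|=\frac12|\langle\varphi_\lambda,\nu\rangle|$. Substituting $h=1/(2k+8)$ finishes the proof. ∎

### 6.3 Central Moments

Let $\varphi_\lambda(y)=(y-\lambda)^n$ with $n\ge2$. Reporting the first $n$ moments achieves every accuracy with a fixed $\kappa$. With fewer reports, accuracy can improve only polynomially in $\kappa$.

**Theorem 5.** *There are constants $C_n,A_n$ such that every regular loss with fewer than $n$ reports that is $(\varepsilon,\kappa)$-accurate for the $n$th central moment, with $\kappa\ge1$, satisfies $\varepsilon\ge(C_n\kappa)^{-A_n}$.*

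*Proof.* Let $j\le n-2$, and take points $\lambda_i$ with spacing $h=\ell/(j+2)$ as in Theorem 1. The coefficients of each of their Lagrange polynomials have absolute sum at most $(2/h)^j$. Hence $\|\alpha\|_1=1$ implies
$$\max_{0\le t\le j}\Big|\sum_i\alpha_i\lambda_i^t\Big|\ge\frac{(h/2)^j}{j+1}.$$
Up to sign and a binomial factor, these sums are the coefficients of $y^{n-t}$ in $\sum_i\alpha_i\varphi_{\lambda_i}$, and $n-t\ge2$. The largest absolute second difference on $[0,1]$ is a norm on polynomials of degree at most $n$ modulo affine functions. By equivalence of norms, the $(j,\ell)$-width is at least $c_n\ell^j$ for some $c_n>0$.

Apply Lemma 3 for $j=0,\dots,n-2$. For some $d\ge(C\kappa)^{-A}$, with $C$ and $A$ depending only on $n$, either $\varepsilon>d$ or there is a level well $(p_x,\xi)$ of dimension $n-1$ and depth $d$. In the first case we are done.

In the second case, put $\theta=d/8$ and
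$$P(x,z)=(1-\theta)p_x+\theta\,\mathrm{Ber}\big(\tfrac{1+z}2\big),\qquad g(z)=\min_x\{G(P(x,z))-\xi\cdot x\}.$$
If $g(1)+g(-1)>2g(0)$, the argument of Step 1 in Lemma 3 gives a well of dimension $n$, which Lemma 2 excludes. So equality holds, and the minimizers $x_\pm$ for $z=\pm1$ satisfy $J(P(x_+,1),P(x_-,-1))=0$.

By Equation 2, a single report is optimal along the segment between these two distributions. Thus $\Gamma$ stays within $\varepsilon$ of a constant there. Parametrize the segment by $[0,1]$. The mean changes by $\theta$ along it, so $\Gamma$ is a polynomial of degree $n$ with leading coefficient $\pm(n-1)\theta^n$. Taking its $n$th difference with step $1/n$ gives
$$n!\,n^{-n}(n-1)\theta^n\le2^n\varepsilon.\qquad∎$$

Conversely, apply Theorem 2 to $(2/n^2)\varphi$ with $N$ of order $\sqrt\kappa$. For fixed $n$ and $m$, it achieves $\varepsilon=O(\kappa^{-(2^m-1)})$ with $5m+1$ reports. The barrier of Jia (2026) therefore persists under approximation, but the bias it forces falls doubly exponentially in the number of reports.

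## 7. Conclusion

We determined, up to constant factors, how many reports are needed to learn the semivariance to a given accuracy with a given calibration constant. With a guarantee as strong as that of least squares, $\Theta(\log\log(1/\varepsilon))$ reports are necessary and sufficient.

Our constants are large and have not been optimized. The base of the double exponential also remains open: our bounds for the semivariance place it between $2^{1/5}$ and $8$ per report. The mean absolute deviation fails Equation 7, and we do not know its approximate complexity.
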